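# Balanced Composite Neural Networks: The Sharp Cost of Freezing under a Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced composite network of Yang and Chen merges $K$ pre-trained components in pairs and freezes each node once it is trained. We determine how much this can lose against fitting all combination weights jointly, when the correlation matrix of the components has condition number at most $\kappa$. The worst-case ratio of explained variances is $K^{1-\varepsilon}$, up to factors depending only on $\kappa$, where $\varepsilon=(\pi^2\ln 2+o(1))/\ln^2\kappa$ as $\kappa\to\infty$. The bound is attained by instances on which the network returns exactly its best component, although a linear combination of the components has zero loss. It is also attained when all components have equal loss. The ratio is polynomial in $K$ for every $\kappa>1$. For wide nodes we find the sharp loss per level, which is a step function of $\log\kappa$. In contrast, the chain-shaped composite network loses at most a factor $O(\kappa^3\log^2K)$.

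## I. Introduction

Pre-trained models are often combined in stages: a few weights are fitted, the result is frozen, and it becomes an input to the next stage. Each stage is cheap, but whatever it discards is lost to all later stages.

Yang and Chen [1] studied such composite neural networks. Their "No-Worse" theorems state that, for linearly independent components, some choice of weights beats the best component with high probability. They also gave two greedy algorithms. The Deep Binary Composite Network (DBCN) adds components one at a time along a chain. The Balanced Base Composite Network (BBCN) merges them along a balanced binary tree. Their theorems do not bound the size of the improvement, and they ask when the benefit of further components fades.

Linear independence alone gives no such bound. Suppose that $f_1,f_2,f_4$ and the target $y$ are orthonormal and $f_3=f_1+\epsilon y$. BBCN discards $f_1$ at its first node and explains less than $\epsilon^2$ of the variance, although an exact fit exists. This failure comes from two nearly collinear components. The natural repair is to bound the condition number $\kappa$ of the correlation matrix. BBCN is exact when $\kappa=1$, so one might expect it to lose only a constant factor when $\kappa$ is constant.

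We show that this is false and find the correct rate. (1) We prove a guarantee for BBCN and construct instances that match it, including the constant $\pi^2\ln2$ in the exponent. On these instances BBCN does not improve on its best component at all. (2) We show that sorting the components by loss does not help, and that the loss is polynomial however close $\kappa$ is to 1. (3) We determine the effect of wider nodes and show that DBCN loses only a polylogarithmic factor.

Section II defines the model, Section III states the results, and Section IV builds the hard instances. Sections V and VI discuss related work and open questions. Complete proofs are in the Appendix.

## II. Concept of Frozen Composite Network

We identify a predictor with its vector of values on the $N$ training points. Every node has a bias and free input weights. We may therefore center the target $y$ and the components $f_1,\dots,f_K$, and scale each $f_j$ to unit norm.

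**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $G$, $b$ | $G_{ij}=\langle f_i,f_j\rangle$ and $b_j=\langle y,f_j\rangle$ |
| $[\lambda,\Lambda]$ | an interval containing the spectrum of $G$, so $\lambda\le1\le\Lambda$ |
| $g^*$ | the joint fit: the projection of $y$ onto the span of all components |
| $R(g)$ | the explained fraction $1-\lVert y-g\rVert^2/\lVert y\rVert^2$ |
| $R^*$ | $R(g^*)$ |
| $\mathbf 1$ | the all-ones vector |

A *balanced network* of fan-in $d$ and depth $n\ge1$ has $K=d^n$ leaves, which hold the components in order. Its nodes are the words of length at most $n$ over $\{0,\dots,d-1\}$, and the root is the empty word $\emptyset$. An internal node $v$ outputs the projection $g_v$ of $y$ onto the span of its inputs. The network output is $g=g_\emptyset$. For $d=2$ this is BBCN with linear activations and exactly trained nodes.

For a leaf $j$ we write $g_j=b_jf_j$. The loss of a component means the loss of this optimally scaled version. Every projection $g$ of $y$ satisfies $R(g)=\|g\|^2/\|y\|^2$, and

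$$\|b\|^2/\Lambda\;\le\;\|g^*\|^2=b^\top G^{-1}b\;\le\;\|b\|^2/\lambda. \tag{1}$$

The trained weights depend only on $(G,b)$, which we call an *instance*. Any positive definite $G$ with unit diagonal and any $b\ne0$ can be realized on any $N>K$ points with $y$ in the span of the components, so that $R^*=1$. All our hard instances are realized in this way. For large $K$ and $N$ they satisfy the assumptions of [1].

**Example 1.** Let $x,x'$ be orthonormal and $y=x$. A node with inputs $\cos\theta_i\,x+\sin\theta_i\,x'$, for small angles $\theta_0\neq\theta_1$, outputs $x$. If $\theta_0=0$, the node *stalls*: it returns its first input. If $\theta_0\approx\theta_1\approx\theta$, it *turns*: the output is at angle about $\theta$ from both inputs, but is better than them by only about $\theta^2$. Our main construction uses these two kinds of node.

## III. Theoretical Analysis

We make two assumptions throughout.

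- **H1.** The instance is *$\kappa$-conditioned*: the spectrum of $G$ lies in an interval $[\lambda,\Lambda]$ with $\lambda>0$ and $\Lambda/\lambda\le\kappa$.
- **H2.** $b\ne0$.

Let $P_d(n,\kappa)$ be the supremum of $R^*/R(g)$ over such instances.

### A. Balanced Binary Network

**Theorem 1.** There are functions
$$\varepsilon_\pm(\kappa)=(1+o(1))\,\frac{\pi^2\ln2}{\ln^2\kappa}\qquad(\kappa\to\infty)$$
and constants $C_\kappa$ such that the following hold for all large $\kappa$ and all $K=2^n$.

(a) On every $\kappa$-conditioned instance, BBCN satisfies $R(g)\ge \frac1{8\kappa}K^{-1+\varepsilon_-}R^*$.

(b) On some $\kappa$-conditioned instance with $R^*=1$, BBCN outputs exactly its best component, and $R(g)\le C_\kappa K^{-1+\varepsilon_+}$.

(c) On some $\kappa$-conditioned instance with $R^*=1$, all components have equal loss, and $R(g)\le C_\kappa K^{-1+\varepsilon_+}$.

In (c) no node outputs zero, so $g$ depends continuously on $b$. The bound therefore survives small perturbations of $b$, with $C_\kappa$ doubled. In particular, it holds on an instance whose components are strictly sorted by loss.

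The idea behind (a) is as follows. If a level gains little, its outputs are close to their inputs. However, H1 prevents many more than $\kappa$ nodes of one level from pointing in the same direction. So along a typical path, each direction must appear and disappear within about $\log_2\kappa$ levels. The cheapest way to do this is one arch of a sine wave, by the following standard fact about the top eigenvalue of a path.

**Lemma 1.** For real $z_1,\dots,z_M$,
$$\sum_{k<M}z_kz_{k+1}\le\cos\frac{\pi}{M+1}\,\sum_k z_k^2 .$$
Equality holds for the unit vector $\phi^M_k=\sqrt{2/(M+1)}\,\sin\frac{k\pi}{M+1}$.

**Lemma 2.** For every $d\ge2$ and every integer $M\ge2$,
$$\frac{\|b\|^2}{K}\le 8\left(\cos\frac{\pi}{M+1}+\sqrt{\kappa d^{-M}}\right)^{2n}\|g\|^2 .$$

Lemma 2 gives part (a). Parts (b) and (c) follow from Lemmas 4–6 in Section IV. The next theorem treats nearly uncorrelated components.

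**Theorem 2.** Let $\kappa>1$ and $\tau=(\kappa-1)/(\kappa+1)$. There is $c_\kappa>0$ such that, for all $K=2^n$,
$$c_\kappa K^{\frac13\log_2(1+\tau^2/4)}\le P_2(n,\kappa)\le\kappa\,K^{-\log_2(1-\tau^2)} .$$
The lower bound holds with components of equal loss. Thus the exponent is positive for every $\kappa>1$, and has order $(\kappa-1)^2$ as $\kappa\to1$.

The hard instances also apply to nonlinear nodes at the population level.

**Proposition 1.** Let $(f_1,\dots,f_K,y)$ be centered and jointly Gaussian. Suppose that each node minimizes the population squared loss over a class of functions that contains the linear ones. Then every node has the same output as in the linear network.

This covers the choice between linear and scaled logistic activations made in [1].

### B. Wider and Deeper Networks

There are two natural ways to try to avoid the loss.

- **Q1 (width).** How much does a larger fan-in help?
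- **Q2 (depth).** How much does a chain help?

**Theorem 3.** Let $d,M\ge2$, and suppose that $\delta=2Md^{M-1}/\kappa<1$. Then for every $n$,
$$\frac1\kappa\Big[(d-1)(1-\delta)^2\cos^2\tfrac{\pi}{M+1}\Big]^n\le P_d(n,\kappa)\le8\kappa\Big[d\Big(\cos\tfrac{\pi}{M+1}+\sqrt{\kappa d^{-M}}\Big)^2\Big]^n .$$
On the instance giving the lower bound, the network outputs its best component.

Fix $M$ and let $d\to\infty$ with $d^{M-1}\ll\kappa\ll d^M$. Both brackets are then $(1+o(1))\,d\cos^2\frac{\pi}{M+1}$. For uncorrelated components, a level multiplies the average explained variance by $d$. The worst-case factor per level is instead $4$ when $d\ll\kappa\ll d^2$, and $2$ when $d^2\ll\kappa\ll d^3$, and it decreases to $1$ in further steps.

For Q2, consider DBCN with linear activations, before pruning. Its $j$-th output is the projection of $y$ onto the span of $f_j$ and the previous output.

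**Theorem 4.** For $K=2^n$ and any order of the components, the output of DBCN satisfies $R(g)\ge R^*/\big(2\kappa^3(n+1)^2\big)$.

So for fixed $\kappa>1$, the two algorithms train the same number of nodes, but one can lose a power of $K$ while the other loses $O(\log^2K)$.

## IV. Hard Instance Construction

We prescribe the output of every node and then check that training reproduces it. Call a leaf *idle* if its component is orthogonal to $y$ and to all other components. Call a node idle if all leaves below it are idle.

**Lemma 3.** Suppose that each non-idle node $v$ is given a unit vector $x_v$ and a number $\beta_v>0$ such that:

1. at a leaf, $x_v$ is the component and $\beta_v=\langle y,x_v\rangle$;
2. at an internal node, $x_v$ lies in the span of the vectors $x_u$ of its non-idle children;
3. $\beta_u=\beta_v\langle x_u,x_v\rangle$ for each non-idle child $u$ of $v$.

Then $g_v=\beta_vx_v$ at every non-idle node.

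The next two constructions share a framework. Certain nodes, including the root, are *anchors*. Each anchor has a set of *successor* anchors, so the anchors form a tree of their own. We write $a^{(k)}$ for the $k$-th ancestor of $a$ in this tree, with $a^{(0)}=a$, and add a chain of formal ancestors above the root. Each anchor or formal ancestor $a$ has a vector $\xi_a$, and these vectors are orthonormal.

The nodes $a,a0,a00,\dots$ form the *spine* of $a$, and all receive the vector $x_a$. The anchor $a$ *owns* the leaf at the end of its spine. Leaves without an owner are idle. We set $\beta_\emptyset=1$, define the other $\beta_v$ by condition 3, and define $b$ by condition 1. Then Lemma 3 and (1) give

$$g=x_\emptyset=f_1,\qquad R(g)\le\Lambda\Big/\sum_{\text{anchors }a}\beta_a^2 . \tag{2}$$

Since every $\beta_a\le1$, the output $f_1$ is a best component.

### A. Wide Nodes

The anchors are the words without the letter $0$. The successors of a non-leaf anchor $a$ are $a1,\dots,a(d-1)$. With further orthonormal vectors $q_a$, put

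$$x_a=\sqrt{1-\delta}\,\sum_{k=1}^M\phi^M_k\,\xi_{a^{(k-1)}}+\sqrt\delta\,q_a . \tag{3}$$

Every node stalls, and this gives the lower bound of Theorem 3. The construction gives up one child in $d$ at every level, which is too much when $d=2$.

### B. Binary Nodes

For $d=2$ we arrange that almost every node on a typical path turns. Fix an integer $s\ge3$ and put
$$\theta=\frac{\pi}{s(s+1)},\quad \eta=\frac\theta s,\quad\theta_0=\theta-\eta,\quad\theta_1=\theta+\eta,\quad\delta=\theta^2,\quad\ell=s^6 .$$

*Anchors.* Let $a$ be an anchor and $1\le i\le\min(\ell,n-|a|)$. The word $r=a0^{i-1}1$ is the root of a *rotor* of height $h=\min(s,n-|r|)$. The rotor consists of the words $r\omega$ with $|\omega|\le h$. Those with $|\omega|=h$ are anchors, and are successors of $a$.

*Shared directions.* Define the unit vectors
$$c_a=\sum_{k=1}^s\phi^s_k\,\xi_{a^{(k)}},\qquad c_a^+=\sum_{k=1}^s\phi^s_k\,\xi_{a^{(k-1)}} .$$
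Every successor $a'$ of $a$ has $c_{a'}=c_a^+$. By Lemma 1, the angle between $c_a$ and $c_a^+$ is $s\theta$. Let $c_a(t)$ be the unit-speed great circle with $c_a(0)=c_a$ and $c_a(s\theta)=c_a^+$.

*Private directions.* Each rotor has its own copy of $(\mathbb R^2)^{\otimes h}$, orthogonal to everything else. Let $z(t)=(\cos t,\sin t)$. For $\omega=\omega_1\cdots\omega_k$ with $k\le h$, put
$$q_r(\omega)=z(\theta_{\omega_1})\otimes\dots\otimes z(\theta_{\omega_k})\otimes z(0)^{\otimes(h-k)},$$

$$x_{r\omega}=\sqrt{1-\delta}\;c_a(\theta_{\omega_1}+\dots+\theta_{\omega_k})+\sqrt\delta\;q_r(\omega). \tag{4}$$

At the root, $x_\emptyset=\sqrt{1-\delta}\,c_\emptyset+\sqrt\delta\,q_\emptyset$, where $q_\emptyset$ is one more orthogonal unit vector.

Both terms of (4) rotate through the same angle at each step. The private term therefore makes the components linearly independent without changing any weight inside a rotor.

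**Lemma 4.** For every $n$, this construction satisfies the conditions of Lemma 3 and has the following properties.

(i) The spectrum of $G$ lies in $[\lambda_s,\Lambda_s]$, where $\lambda_s=\delta\eta^{2s}$ and $\Lambda_s=2(s+1)(\ell2^s)^{s+1}$.

(ii) Every anchor has $\frac12\,2^{-\gamma n}\le\beta_a^2\le1$, where $\gamma=\gamma(s)=\frac{\pi^2}{s^4\ln2}(1+O(1/s))$.

(iii) There are at least $K^{1-1/\ell}$ anchors. If $n\le\ell$, no leaf is idle.

### C. Components of Equal Loss

Two operations turn this instance into one with equal losses. The *weight direction* of an instance is the unit vector $w$ such that BBCN outputs a positive multiple of $\sum_jw_jf_j$.

**Lemma 5 (equalization).** Let $p$ be a power of two. Suppose that a binary instance of depth $T$ has spectrum in $[\lambda,\Lambda]$ with $\lambda\le\frac12$, satisfies $\sqrt{2/p}\le b_j\le1$ for all $j$, and has output $f_1$. Then there is an instance $(B,\mathbf 1)$ with $p2^T$ components and spectrum in $[\lambda,p\Lambda]$ whose weight direction satisfies $(\mathbf 1^\top w)^2=p$.

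The second operation composes an instance with itself many times, with a condition number that does not grow with the number of compositions.

**Lemma 6 (amplification).** Let the binary instance $(B,\mathbf 1)$ have $m$ components, spectrum in $[\lambda,\Lambda]$, and weight direction $w$. Let $\nu$ be a power of two with $\nu\lambda>1$, and put
$$\kappa'=\frac{\nu\Lambda-1}{\nu\lambda-1},\qquad\alpha=\frac{\ln\big(m/(\mathbf 1^\top w)^2\big)}{\ln(\nu m)}\ge0 .$$
For every $K=2^n$ there is a $\kappa'$-conditioned instance $(G,\mathbf 1)$ with $K$ components, $R^*=1$, and $R(g)\le\kappa'(\nu m/K)^\alpha$.

## V. Related Work

**Composite networks and stacking.** Yang and Chen [1] introduced BBCN and DBCN and compared them experimentally. Theorem 1 does not contradict their existence theorems, since the joint fit on our instances is perfect. It limits what their balanced algorithm can be guaranteed to achieve. Chen, Klusowski and Tan [2] prove that jointly fitted stacking improves on the best single estimator for nested regression models.

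**Locally trained trees.** The closest earlier work is by Hsu, Karampatziakis, Langford and Smola [3]. They studied the same binary tree of least-squares nodes for parallel learning and gave a three-feature example on which it misses the least-squares predictor. We know of no earlier rate for this tree in terms of $K$ and $\kappa$.

**Networked information aggregation.** Kearns, Roth and Ryu [4] study least-squares nodes on general acyclic graphs. The orthogonality identities we use are also basic to their analysis. Their depth lower bound gives an error of order $1/\log K$ at depth $\log K$. It holds for every arrangement of the features, but its condition number grows with the dimension. Our bounds concern the balanced tree with a given or sorted order, and give relative error tending to $1$ at constant condition number.

Pal [5] and Bateni et al. [6] sharpen the rates on paths. The lower bound in [6] uses slowly rotating, nearly collinear features. Our rotors also use slow rotation, but must keep all $K$ components well conditioned. Bateni et al. [7] show that, when features and predictions may be reused, $\Theta(K^2)$ nodes of bounded fan-in are necessary and sufficient for an exact fit.

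**Techniques.** Lemma 1 goes back to Fejér. Lemma 2 is modeled on the Haagerup–de la Harpe bound $\cos\frac{\pi}{M+1}$ for the numerical radius of a nilpotent contraction [8]. Theorem 4 adapts the dyadic argument of Rademacher and Menshov, of the kind Oswald used for Gauss–Seidel iterations [9], to chains that rescale earlier weights. The upper bound in Theorem 2 iterates the Kantorovich inequality [10].

## VI. Conclusions

A bounded condition number does not ensure that BBCN improves on its best component, or that it comes within a constant factor of the joint fit. What it does ensure is a factor of order $K^{(\pi^2\ln2+o(1))/\ln^2\kappa}$ over the explained variance of the *average* component, and this exponent is sharp.

Three questions remain open. We have not determined the exact exponent at a fixed $\kappa$. Our lower bounds do not cover orders chosen at random or from the correlations between components. Finally, nonlinear activations are covered only for Gaussian populations, whereas the results for linear activations hold on finite training sets.

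## References

[1] M.-C. Yang and M. C. Chen, "Composite neural network: Theory and application to PM2.5 prediction," arXiv:1910.09739.

[2] X. Chen, J. M. Klusowski and Y. S. Tan, "Error reduction from stacked regressions," arXiv:2309.09880.

[3] D. Hsu, N. Karampatziakis, J. Langford and A. J. Smola, "Parallel online learning," arXiv:1103.4204.

[4] M. Kearns, A. Roth and E. Ryu, "Networked information aggregation via machine learning," SODA 2026, arXiv:2507.09683.

[5] A. Pal, "Optimal lower bounds for networked information aggregation," arXiv:2608.15472.

[6] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318.

[7] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam, "Optimal networks for agentic information aggregation," arXiv:2609.35537.

[8] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 115, 1992.

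[9] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

## Appendix: Proofs

**Proof of Lemma 2.** Choose a leaf uniformly at random. Let $X_k=g_v$, where $v$ is its prefix of length $k$. We regard $X_k$ as an element of the Hilbert space of random vectors, with inner product $\mathbb E\langle\cdot,\cdot\rangle$, and put $E_k=\|X_k\|^2$. Then $E_0=\|g\|^2$ and $E_n=\|b\|^2/K>0$.

If $u$ is a child of $v$, then $g_u$ lies in the span of the inputs of $v$. Hence $\langle g_v,g_u\rangle=\langle y,g_u\rangle=\|g_u\|^2$. So $\langle X_k,X_{k+1}\rangle=E_{k+1}$, and every $E_k$ is positive. The unit vectors $U_k=X_k/\sqrt{E_k}$ satisfy

$$\langle U_k,U_{k+1}\rangle=\sqrt{E_{k+1}/E_k}. \tag{5}$$

Let $\Pi_j$ be conditional expectation given the first $j$ letters, with $\Pi_j=0$ for $j<0$. Nodes of equal depth use disjoint sets of components, so H1 gives $\|\sum_ug_u\|^2\le\kappa\sum_u\|g_u\|^2$ for any set of such nodes. Apply this to the $d^{k-j}$ depth-$k$ descendants of each depth-$j$ node. The result is

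$$\|\Pi_jU_k\|^2\le\kappa\,d^{-(k-j)}\qquad(j\le k). \tag{6}$$

Let $A_{j,k}=\|(\Pi_j-\Pi_{j-1})U_k\|$. The projections $\Pi_j-\Pi_{j-1}$ are mutually orthogonal, so $\sum_jA_{j,k}^2=1$. Also $A_{j,k}=0$ for $j>k$. Splitting off $\Pi_{k+1-M}$ and applying (6) to $U_{k+1}$ gives
$$\langle U_k,U_{k+1}\rangle\le\sqrt{\kappa d^{-M}}+\sum_{j=k+2-M}^{k}A_{j,k}A_{j,k+1}.$$

Sum over $0\le k<n$. For fixed $j$, the products that occur involve consecutive terms among $A_{j,j},\dots,A_{j,j+M-1}$. By Lemma 1 they total at most $\cos\frac{\pi}{M+1}\sum_{k=0}^nA_{j,k}^2$. With (5), this gives
$$\frac1n\sum_{k<n}\sqrt{E_{k+1}/E_k}\le\Big(1+\frac1n\Big)\Big(\cos\frac{\pi}{M+1}+\sqrt{\kappa d^{-M}}\Big).$$
By the AM–GM inequality the left side is at least $(E_n/E_0)^{1/(2n)}$. Since $(1+1/n)^{2n}<8$, the lemma follows. ∎

**Proof of Lemma 3.** Use induction from the leaves. For a non-idle child $u$ of $v$, the vector $g_u=\beta_ux_u\ne0$ is a projection of $y$, so $\langle y,x_u\rangle=\beta_u$. By condition 3, $y-\beta_vx_v$ is orthogonal to $x_u$. It is also orthogonal to every idle component, because $x_v$ is a combination of non-idle ones. By condition 2, $\beta_vx_v$ lies in the span of the inputs, so it is the projection. ∎

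**Proof of Theorem 3.** By (1) and $\lambda\ge1/\kappa$, we have $\|g^*\|^2\le\kappa\|b\|^2$. The upper bound now follows from Lemma 2.

For the lower bound use (3). The vectors $q_a$ give $G\succeq\delta I$. Each $\xi$ occurs in at most $1+d+\dots+d^{M-1}\le2d^{M-1}$ components. So each row of $G$ has at most $2Md^{M-1}$ nonzero entries, each at most 1 in absolute value. We may take $\Lambda=2Md^{M-1}$, and the instance is $\kappa$-conditioned.

Every non-idle internal node has a child with the same vector, so condition 2 holds. By Lemma 1, an anchor and a successor have inner product $\rho=(1-\delta)\cos\frac{\pi}{M+1}$. Hence $\beta_a=\rho^{|a|}$. There are $(d-1)^n$ anchors of length $n$, and (2) finishes the proof. ∎

**Proof of Lemma 4.** *Conditions of Lemma 3.* Every non-idle internal node is on a spine, or is a rotor node $v=r\omega$ with $|\omega|<h$. On a spine, condition 2 holds because the left child has the same vector.

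For a rotor node, define $x_v'$ from (4) by adding $\pi/2$ to the argument of $c_a$ and replacing the first factor $z(0)$ by $z(\pi/2)$. Then $x_v'$ is a unit vector orthogonal to $x_v$, and
$$x_{vi}=\cos\theta_i\,x_v+\sin\theta_i\,x_v'\qquad(i=0,1).$$
Since $0<\theta_0<\theta_1<\pi/2$, condition 2 holds, and $\beta_{vi}=\beta_v\cos\theta_i>0$.

It remains to consider the edge from the spine of $a$ to one of its rotor roots $r$. If $a=\emptyset$, then $\langle x_a,x_r\rangle=1-\delta$. Otherwise $a$ ends a rotor, which has full height $s$ because $|a|<n$. So the shared part of $x_a$ is $c_{a^{(1)}}(t)$ with $|t-s\theta|\le s\eta=\theta$. The shared part of $x_r$ is $c_a=c_{a^{(1)}}(s\theta)$, and the two private parts are orthogonal. In both cases,

$$\langle x_a,x_r\rangle\ge(1-\delta)\cos\theta>0,\qquad\langle x_a,x_r\rangle^2\ge(1-\theta^2)^3. \tag{7}$$

*(i)* The idle components contribute the eigenvalue 1. On the others, $G\succeq\delta Q$, where $Q$ is the Gram matrix of the private parts. It is block diagonal, with a block $[1]$ for the root and one block for each rotor. The block of a rotor of height $h$ is
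$$\begin{pmatrix}1&\cos2\eta\\ \cos2\eta&1\end{pmatrix}^{\otimes h}.$$
Its least eigenvalue is $(1-\cos2\eta)^h\ge\eta^{2s}$. So $G\succeq\lambda_sI$. In particular, a target $y$ satisfying condition 1 exists.

The shared part of $x_a$ involves only $\xi_{a^{(1)}},\dots,\xi_{a^{(s+1)}}$, and anchors ending the same rotor have the same predecessor. So two components are orthogonal unless their anchors have a common ancestor within $s+1$ generations of each. An anchor has at most $D=\ell2^s$ successors. Each row of $G$ therefore has at most $(s+1)\cdot2D^{s+1}=\Lambda_s$ nonzero entries, and $G\preceq\Lambda_sI$.

*(ii)* A path from the root has at most $n$ edges inside rotors. Each multiplies $\beta^2$ by at least $1-\theta_1^2$. The path enters at most $n/s+1$ rotors, and each entry is controlled by (7). Since $(1-\theta^2)^3\ge\frac12$, the claim holds with
$$\gamma=-\log_2(1-\theta_1^2)-\tfrac3s\log_2(1-\theta^2)=\frac{\theta^2}{\ln 2}\,(1+O(1/s)).$$

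*(iii)* Take an unowned leaf, and let $a$ be its longest anchor prefix. The leaf begins with $a0^{i-1}1$ for some $i$. We must have $i>\ell$, since otherwise it would have a longer anchor prefix. Thus $n>\ell$ and the leaf contains $\ell$ consecutive zeros. Every leaf with a 1 in each position divisible by $\ell$ is therefore owned, and there are at least $2^{n-n/\ell}$ such leaves. ∎

The next two proofs use a symmetry observation.

**(S)** Suppose that $2^j$ linearly independent unit vectors have equal pairwise inner products and the same nonzero inner product with $y$. Then BBCN on these vectors outputs a nonzero multiple of their sum.

Indeed, by induction the two inputs of a node are multiples of two partial sums. These have equal norms and equal inner products with $y$, so least squares gives them equal weights.

**Proof of Lemma 5.** Put $\mu_j=1/(pb_j^2)\in[1/p,1/2]$. Replace $f_j$ by the $p$ consecutive components
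$$f_{j,i}=\sqrt{\mu_j}\,f_j+\sqrt{1-\mu_j}\,u_{j,i}\qquad(1\le i\le p).$$
Here $u_{j,1},\dots,u_{j,p}$ are the unit vertices of a regular simplex centered at $0$, in a new orthogonal subspace for each $j$.

Every new component has inner product $p^{-1/2}$ with $y$, which becomes 1 after scaling $y$. By (S), block $j$ outputs a nonzero multiple of $f_j$. The upper levels then act as before, so the output is proportional to $\sum_if_{1,i}$. This gives $(\mathbf 1^\top w)^2=p$.

Write the coefficients on block $j$ as $t_j\mathbf 1/\sqrt p+v_j$ with $v_j\perp\mathbf 1$. The resulting combination has squared norm
$$\Big\|\sum_jt_j\sqrt{p\mu_j}\,f_j\Big\|^2+\sum_j(1-\mu_j)\frac{p}{p-1}\|v_j\|^2 .$$
Since $1\le p\mu_j\le p$ and $\frac12\le(1-\mu_j)\frac p{p-1}\le1$, the spectrum lies in $[\lambda,p\Lambda]$. ∎

**Proof of Lemma 6.** Put
$$C=\frac{\nu I_\nu-\mathbf 1\mathbf 1^\top}{\nu-1}\otimes(B-I),\qquad\bar w=\frac{\mathbf 1}{\sqrt\nu}\otimes w .$$
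Then $C$ has zero diagonal and $C\bar w=0$. The spectrum of $I+C$ lies in $J=[\frac{\nu\lambda-1}{\nu-1},\frac{\nu\Lambda-1}{\nu-1}]$, an interval containing 1.

The $\nu$ diagonal blocks of $I+C$ equal $B$, and all its off-diagonal blocks are equal. So on $(I+C,\mathbf 1)$ each block has weight direction $w$. By (S), the whole instance has weight direction $\bar w$.

Define $G_0=[1]$, $w_0=1$, and
$$G_{k+1}=I_{\nu m}\otimes G_k+C\otimes w_kw_k^\top,\qquad w_{k+1}=\bar w\otimes w_k .$$
We claim that $G_k$ has unit diagonal and spectrum in $J$, that $G_kw_k=w_k$, and that $(G_k,\mathbf 1)$ has weight direction $w_k$.

Assume this for $k$. The matrix $G_{k+1}$ acts as $I+C$ on $\mathbb R^{\nu m}\otimes w_k$ and as $I\otimes G_k$ on the orthogonal complement. This gives the spectrum and the eigenvector. Its diagonal blocks equal $G_k$, so it has unit diagonal and each block has weight direction $w_k$. The normalized block outputs have Gram matrix $I+C$ and equal positive inner products with $y$. The upper levels therefore combine them with weights proportional to $\bar w$, which proves the claim.

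On $(G_k,\mathbf 1)$ we thus have $\|g\|^2=(\mathbf 1^\top w_k)^2=\big(\nu(\mathbf 1^\top w)^2\big)^k$. By (1), $\|g^*\|^2\ge(\nu m)^k/\kappa'$. Hence $R(g)\le\kappa'(\nu m)^{-k\alpha}$.

For general $K$, take the largest $k$ with $(\nu m)^k\le K$ and use $K/(\nu m)^k$ orthogonal copies of $G_k$. This multiplies $\|g\|^2$ and $\|g^*\|^2$ by the same number. ∎

**Proof of Theorem 1.** Put $L=\log_2\kappa$. Note that $\pi^2/(L^2\ln2)=\pi^2\ln2/\ln^2\kappa$.

(a) Apply Lemma 2 with $d=2$ and $M=\lceil L+6\log_2L\rceil$, so that $\sqrt{\kappa2^{-M}}\le L^{-3}$. Since $\|g^*\|^2\le\kappa\|b\|^2$, the claim holds with
$$\varepsilon_-=-2\log_2\Big(\cos\frac{\pi}{M+1}+L^{-3}\Big)=(1+o(1))\frac{\pi^2}{L^2\ln2}.$$

(b) The instance of Lemma 4 has condition number at most $\Lambda_s/\lambda_s=2^{s^2+O(s\log s)}$. By (2), it outputs its best component and $R(g)\le2\Lambda_sK^{-1+\gamma+1/\ell}$.

(c) Take the instance of Lemma 4 with depth $T=\lfloor s^{11/2}\rfloor\le\ell$. It has no idle leaves, so Lemma 5 applies with $p=2^{\lceil\gamma T\rceil+2}=2^{O(s^{3/2})}$. Apply Lemma 6 to the result, with $m=p2^T$ and with $\nu=2^{O(s\log s)}$ the least power of two that is at least $2/\lambda_s$. Then
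$$\kappa'\le2p\Lambda_s/\lambda_s=2^{s^2+O(s^{3/2})},$$
$$\alpha=\frac{T}{T+\log_2p+\log_2\nu}\ge1-\gamma-O(s^{-9/2}\log s).$$

For an absolute constant $A$, the condition numbers in both (b) and (c) are at most $2^{s^2+As^{3/2}}$. Choose the largest $s$ for which this is at most $\kappa$. Then $s^2=(1+o(1))L$, and both parts hold with
$$\varepsilon_+=\gamma+O(s^{-9/2}\log s)=(1+o(1))\frac{\pi^2}{L^2\ln2}.\qquad∎$$

**Proof of Theorem 2.** For the lower bound, put $t=\tau/2$ and
$$B=\begin{pmatrix}1&t\\t&1\end{pmatrix}\oplus\begin{pmatrix}1&-t\\-t&1\end{pmatrix}.$$
The two pairs are orthogonal, so BBCN is exact on $(B,\mathbf 1)$. Its weight direction is proportional to $B^{-1}\mathbf 1$, and hence to $(1-t,1-t,1+t,1+t)$. Thus $(\mathbf 1^\top w)^2=4/(1+t^2)$. Lemma 6 with $m=4$ and $\nu=2$ gives $\kappa'=\frac{1+2t}{1-2t}=\kappa$ and $\alpha=\frac13\log_2(1+t^2)$.

For the upper bound we use the Kantorovich inequality [10] in the following form. If $H$ is positive definite with condition number at most $\kappa$, then for every $z$,
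$$(z^\top H^{-1}z)^2\ge(1-\tau^2)\,\|z\|^2\,\|H^{-1}z\|^2 .$$

Let $w_v\in\mathbb R^K$ be the unit coefficient vector of the predictor that node $v$ passes upward, and put $\sigma_v=(b^\top w_v)^2$. If that predictor is zero, put $\sigma_v=0$. The nonzero inputs $u$ of a node $v$ have orthonormal coefficient vectors. Let $H$ be the compression of $G$ to their span, and let $z=(b^\top w_u)_u$. In this basis the output has coefficients $H^{-1}z$, so $\sigma_v\ge(1-\tau^2)\sum_u\sigma_u$.

Iterating gives $\sigma_\emptyset\ge(1-\tau^2)^n\|b\|^2$. Finally, $\|g\|^2=\sigma_\emptyset/(w_\emptyset^\top Gw_\emptyset)\ge\sigma_\emptyset/\Lambda$, and (1) completes the proof. ∎

**Proof of Proposition 1.** By induction, the inputs of a node are linear in the components, and so are jointly Gaussian with $y$. The conditional expectation of $y$ given these inputs is the linear projection. It is the almost surely unique minimizer of squared loss among all measurable functions, and it belongs to the class. ∎

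**Proof of Theorem 4.** Let $h_0=0$, and let $h_j$ be the projection of $y$ onto the span of $h_{j-1}$ and $f_j$. For $j\ge2$ these are the outputs of DBCN. (If $b_1=0\ne b_2$, first exchange $f_1$ and $f_2$, which does not change DBCN.)

Let $w_j$ be the coefficient vector of $h_j$, and put $E_j=\|h_j\|^2$. For $k\le j$, the restriction of $w_j$ to $\{1,\dots,k\}$ is a multiple of $w_k$. Also,

$$\lambda\,w_k(k)^2\le\|h_k-h_{k-1}\|^2=E_k-E_{k-1}. \tag{8}$$

We first show that for $i\le j$,

$$\sum_{i<k\le j}w_j(k)^2\le\frac{2\kappa}{\lambda}(E_j-E_i). \tag{9}$$

If $E_i\le E_j/2$, the left side is at most $E_j/\lambda\le2(E_j-E_i)/\lambda$. Otherwise, for $i<k\le j$, the square of the multiple above is at most $\|w_j\|^2/\|w_k\|^2\le\kappa E_j/E_k\le2\kappa$. Then (8) gives (9).

Now write
$$b_j=\langle h_j,f_j\rangle=w_j(j)+\sum_{k<j}w_j(k)\,G_{jk}.$$
Group the pairs $k<j$ by the smallest dyadic interval $I$ that contains both. Then $k$ lies in its left half $I^-$ and $j$ in its right half $I^+$. For fixed $I$, the vectors $v_j=\sum_{k\in I^-}w_j(k)f_k$ with $j\in I^+$ are all multiples of one vector. With (9), this gives
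$$\sum_{j\in I^+}\langle v_j,f_j\rangle^2\le\Lambda\max_{j\in I^+}\|v_j\|^2\le\frac{2\kappa\Lambda^2}{\lambda}\big(E_{\max I}-E_{\min I-1}\big).$$

The right sides telescope over the intervals of one length. So each of the $n$ lengths contributes to $b$ a vector of squared norm at most $2\kappa\Lambda^2E_K/\lambda$. By (8), the vector $(w_j(j))_j$ obeys the same bound. The triangle inequality and (1) give
$$\|g^*\|^2\le\|b\|^2/\lambda\le2\kappa^3(n+1)^2E_K.\qquad∎$$
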